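# Provable Adversarial Detection in $\ell_\infty$: What a Secret Key Can and Cannot Do

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a detector attached to an accurate classifier be guaranteed to catch $\ell_\infty$ attacks, and does a secret key help? We answer both questions up to polylogarithmic factors.

First, for every data distribution on $\mathbb R^d$ that contains independent uniform pixel noise, we construct an accurate network with $O(Q)$ hidden units on which no $Q$-query detector does noticeably better than guessing. The attack is smaller than the margin of the true labels by a factor $\sqrt d/\log^{5/2}Q$. The detector may hold any key, know the data distribution, observe all hidden activations and train on the attack. For uniform data with margin $r$ we obtain a phase transition. The best guaranteed radius is $r/\sqrt d$, up to factors polylogarithmic in $Q$ and $d$, until $\log Q$ reaches order $1/r$. The full radius $r$ is attainable once $\log Q$ has order $\log(d/r)/r$.

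Second, we construct a keyed task on uniform data that withstands every adaptive $Q$-query attacker at radius $\Omega(1/\log^4Q)$. If the key leaks, no defense for this task does noticeably better than chance at radius $O(1/\sqrt d)$. No key can gain more than a factor $O(\sqrt{d\log d})$. All results are unconditional.

## 1 Introduction

Rejecting adversarial inputs looks easier than classifying them, and a detector can be added to a model without retraining it. Yet proposed detectors have repeatedly been broken [1, 2].

Kaul et al. [3] ask when detection can be guaranteed. They compare a network's embedding with a secretly keyed quantization of the image. Their risk bound applies when a certain Gromov–Wasserstein margin is positive. Their evidence that the key matters is experimental: detection falls from 86.7% to 55.17% as the key is revealed.

The standard method with a guarantee for every base classifier is randomized smoothing [4, 5], which loses a factor $\sqrt d$ in $\ell_\infty$. Changing the noise distribution does not remove this loss [6, 7, 8]. Those lower bounds concern smoothing certificates, and they leave two questions. *Can any other use of the classifier, the data and a key do better? And how much robustness can secrecy provide at all?*

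**Our insight.** A rare event that depends on few pixels is stable in $\ell_\infty$, but heavy random noise destroys it. We call such an event a *room*. A dense halfspace is the opposite: an informed attacker crosses it by moving each pixel about $1/\sqrt d$, whereas an uninformed one needs heavy noise. We call it a *switch*. If a switch matters only inside a room, an algorithm that knows neither one leaves the room before it moves the switch. This can hide an attack from the defender. Nested twice, it can hide a vulnerability from the attacker.

**Contributions.**

(i) We prove that the $\sqrt d$ loss applies to every query-bounded detector, even when no certificate is required (Theorem 1). The query bound is linear in the width of the network, which is optimal up to logarithms.

(ii) We determine the optimal detection radius on uniform data up to polylogarithmic factors, and the budget at which the loss disappears up to a logarithm in the exponent (Theorem 2).

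(iii) We prove that a secret key can gain a factor $\sqrt d/\mathrm{polylog}\,Q$ over every public defense on uniform data, and that this is essentially the maximum (Theorem 3).

## 2 Related Work

**Detection.** Feature squeezing [9], Mahalanobis scores [10] and the detector of [3] test statistics of the input and the activations. Tramèr [11] shows that robust detection at radius $\epsilon$ implies inefficient robust classification at radius $\epsilon/2$. That barrier does not apply to Theorem 1, where a robust classifier exists. Goldwasser et al. [12] obtain guarantees from a batch of test inputs. We consider one input at a time.

**Certification and mitigation.** Denoised and adaptive variants of smoothing [13, 14, 15] add knowledge of the data or several rounds of noise. Theorem 1 allows both. Backdoors can be undetectable from the model [16, 17], but can be removed locally when the true labels are close to a low-degree polynomial [18]. Our first construction is a backdoor showing that a margin does not suffice for local removal.

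**Bounded attackers.** Garg et al. [19] separate efficient from unbounded attackers by placing signatures in the data. Głuch and Urbanke [20] bound the query cost of attacks using the entropy of decision boundaries. For product measures in Hamming distance and Gaussian measure in $\ell_2$, efficient attacks match the worst-case concentration bounds [21, 22]. Theorem 3 uses structureless inputs and no cryptographic assumption.

**Borrowed ideas.** Families of random conjunctions go back to Talagrand [23], and nested versions appear in property testing [24]. The closest antecedent of Lemma 3 is the lower bound of Alon and Weinstein [25] for locally correcting juntas, which erases a random conjunction on atypical inputs. Bounding robust accuracy by pairing the classes is due to the transport approach of [26]. Our two upper bounds use standard tools: smoothing [5] and the low-degree algorithm [27].

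*To our knowledge, what is new is hiding a decisive neuron at distance $\widetilde O(1/\sqrt d)$ from almost every input, and hiding a nearby decision boundary from both of its sides.*

## 3 Preliminaries

We write $B(x,r)$ for the closed $\ell_\infty$ ball and $\log$ for the natural logarithm. Labels lie in $\{0,1\}$. The true labeling is $h$, the deployed classifier is $f$, and clean inputs have law $\mu$. When $\mu$ is uniform on $[0,1]^d$, inputs and queries are restricted to that cube.

**Definition 1 (Stability).** A classifier is *$r$-stable at $x$* if it is constant on $B(x,r)$.

**Definition 2 (Dithered data).** The law $\mu$ is *$w$-dithered* if it is the law of $x^0+u$, where the *anchor* $x^0$ is an arbitrary random vector and $u$ is independent and uniform on $[0,w)^d$.

The uniform law on $[0,1]^d$ is $(1/n)$-dithered for every positive integer $n$.

**Definition 3 (Defense).** A *$Q$-query defense* is a randomized algorithm that knows $\mu$, receives one input, and makes at most $Q$ adaptive queries, including those used for training.

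- An *evaluation query* at $z$ returns $f(z)$. If $f$ is a network, it also returns the indices and weights of all hidden units that fire at $z$.
- A *sample query* returns a fresh $x'\sim\mu$, its label $h(x')$, and the result of running the attack on $x'$.

The output is $0$, $1$ or $\bot$ (reject). A *detector* outputs "clean" or "adv" instead. Computation is unlimited. The coins are private, so they can contain a key of any length.

**Example.** The detector of [3], with $n$ reference and training examples obtained from such queries, is an $O(n)$-query detector.

**Problem statement.** Let $\mu$ be uniform on $[0,1]^d$. Call $(h,f)$ an *$r$-instance* if $h$ is $r$-stable on a set of measure at least $0.999$ and $f=h$ on a set of measure at least $0.999$.

A defense $A$ *achieves radius $\epsilon$* if, for every $r$-instance and every attack $x\mapsto y\in B(x,\epsilon)$ that does not see its coins,
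$$\Pr[A(x)=h(x)]\ge0.9\qquad\text{and}\qquad\Pr[A(y)=1-h(x)]\le0.1 .$$
Let $\epsilon^*(r,Q)$ be the supremum of the radii achieved with $Q$ queries.

## 4 Rooms and Switches

Fix an error parameter $\eta\in(0,1/2)$ and a budget $Q\ge2$. Each construction has its own parameters.

### 4.1 A network that hides the attack

Set
$$\gamma=\frac\eta{10},\quad \lambda=\lceil\gamma^{-2}\rceil,\quad k=\Big\lceil\log_2\frac{10\lambda Q}{\gamma}\Big\rceil,\quad p=2^{-k},\quad N=\frac\lambda p,$$
$$\theta=\sqrt{2kd},\quad \beta=\frac{k\theta}{d},\quad \epsilon=\beta w,\quad r=\frac{\gamma^2w}{12\lambda k}.$$
Quantize each pixel to one bit: $b(v)=1$ if $v\bmod w\ge w/2$, and $b(v)=-1$ otherwise. We apply $b$ to vectors coordinatewise.

A random room is $R=\{z: b(z_{i_a})=c_a\text{ for }a=1,\dots,k\}$, with independent uniform indices $i_a\in[d]$ and signs $c_a$. A sign vector $s\in\{\pm1\}^d$ defines the switch $T_s=\{z:\langle s,b(z)\rangle>\theta\}$.

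Draw independent rooms $R_1,\dots,R_N$ and uniform sign vectors $s_1,\dots,s_N$. Unit $j$ *fires* at $z$ if $z\in R_j\setminus T_{s_j}$. For $\theta\le d$ this is a single threshold gate on the bits:
$$2d\Big(\sum_a c_ab(z_{i_a})-k\Big)+\theta-\langle s_j,b(z)\rangle\ge0 .$$

**Clean inputs.** Let $J(z)=\{j:z\in R_j\}$. The true label $h(z)$ is the parity of $|J(z)|$. The network's output $f(z)$ is the parity of the number of firing units. Clean inputs rarely lie in a switch, so the two usually agree.

**Adversarial inputs.** Given $x$ and $s$, define $y=W_s(x)$ as follows. Draw the anchor $x^0$ from its conditional law given $x$. Then choose $y_i\in[x_i^0,x_i^0+w)$ to solve
$$\int_{x_i^0}^{y_i}\big(1+\beta s_i\,b(v)\big)\,dv=x_i-x_i^0. \tag{1}$$
This tilts the bits slightly toward $s$.

**Algorithm.** If $J(x)$ is empty, $\mathrm{Attack}(x)=x$. Otherwise the attack picks $j^*\in J(x)$ uniformly and returns $W_{s_{j^*}}(x)$. It never queries the detector.

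### 4.2 A keyed classifier that hides the vulnerability

Set
$$\lambda=4\log\frac2\eta,\quad\gamma=\frac{\eta}{100\lambda},\quad\kappa=\log\frac{Q+1}\gamma,\quad t=\frac{32\kappa}\gamma,\quad m=\lceil t^4\rceil,$$
$$r=\frac{\gamma}{13t^2\sqrt m},\qquad \epsilon=\sqrt{\frac{2\log(2/\gamma)}d}.$$
Let $\varphi(v)=(\cos\pi v,\sin\pi v)$. A random *room of level $\tau$* is $\{z:G(z)\ge\tau\}$, where
$$G(z)=\frac1{\sqrt m}\sum_{a=1}^m\langle g_a,\varphi(z_{i_a})\rangle$$
for independent uniform $i_a\in[d]$ and $g_a\sim\mathcal N(0,I_2)$. For fixed $z$, the value $G(z)$ is standard normal and independent of the indices. So the room contains $z$ with probability $P(\tau):=\Pr[\mathcal N(0,1)\ge\tau]$.

A random switch is $\{z:D(z)>0\}$, where $D(z)=d^{-1/2}\sum_i s_i(z_i-\frac12)$ for uniform signs $s_i$.

The key $K$ consists of the following independent sets:

- *outer rooms* $V_j$ of level $t^2$, for $j\le N_1=\lceil\lambda/P(t^2)\rceil$;
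- for each $j$, *inner rooms* $H_{jl}$ of level $t$ and switches $S_{jl}$, for $l\le N_2=\lceil1/P(t)\rceil$.

Define
$$a_j(z)=\mathbf 1\Big[z\in V_j\setminus\bigcup_l(H_{jl}\cap S_{jl})\Big],\qquad h_K(z)=\sum_ja_j(z)\bmod2 .$$
Here $h_K$ is both the true labeling and the deployed classifier.

## 5 Theoretical Guarantees

The constants $c,C>0$ depend only on $\eta$, and are absolute in Theorem 2. Proofs are in Appendices A–C.

### 5.1 No detector escapes the $\sqrt d$ loss

**Theorem 1 (Undetectable attack).** *Let $\mu$ be any $w$-dithered law and let $d\ge C\log^5Q$. The network of Section 4.1 has $N\le CQ$ hidden units, and*
$$r\ge\frac{cw}{\log Q},\qquad \epsilon\le\frac{Cw\log^{3/2}Q}{\sqrt d}.$$
*Let $x\sim\mu$ and $y=\mathrm{Attack}(x)$. With probabilities taken also over the network:*

*(a) $h$ is $r$-stable at $x$ with probability at least $1-\eta$, and $\Pr[f(x)\ne h(x)]\le\eta/Q$.*

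*(b) Always $\|y-x\|_\infty\le\epsilon$, and $f(y)\neq h(y)=h(x)$ with probability at least $1-\eta$.*

*(c) Every $Q$-query detector $A$ satisfies*
$$\big|\Pr[A(y)=\mathrm{adv}]-\Pr[A(x)=\mathrm{adv}]\big|\le\eta .$$

**Corollary 1 (Correction also fails).** *In the same setting, every $(Q-1)$-query defense satisfies*
$$\Pr[A(y)=1-h(x)]\ge\Pr[A(x)=h(x)]-3\eta .$$

**Remarks.** Part (c) says that the true positive rate is within $\eta$ of the false positive rate. In particular, a separation between clean and adversarial statistics, as sought in [3], cannot follow from accuracy and margin alone.

The query bound is nearly tight. There are at most $(2d)^{kN}$ possible labelings $h$. By Hoeffding's inequality and a union bound, minimizing the empirical robust error on $O(Nk\log d/\eta^2)$ examples gives robust error within $\eta$ of that of $h$, at the full radius $r$. Up to logarithms, detection on these networks therefore needs as many queries as robust retraining.

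### 5.2 The optimal detection radius

**Theorem 2 (Phase transition).** *Let $d\ge2$ and $0<r\le1/2$.*

*(a) If $101\le Q\le\exp\big(c\min\{1/r,\,d^{1/5}\}\big)$, then*
$$\frac{c\,r}{\sqrt{d\log d}}\ \le\ \epsilon^*(r,Q)\ \le\ \frac{C\,r\log^{5/2}Q}{\sqrt d}.$$

*(b) If $Q\ge\exp\big(C\log(d/r)/r\big)$, then $\epsilon^*(r,Q)\ge r$.*

**Remarks.** The lower bound in (a) is attained by plain smoothing, with no stored key and no rejection. For example, take $r=d^{-0.01}$ and any polynomial budget. Then keys, adaptivity, rejection and knowledge of the data together improve on smoothing by at most $\mathrm{polylog}\,d$.

### 5.3 The value of a secret key

Following [11], a map $F$ into $\{0,1,\bot\}$ is *robustly correct* at $x$ for a labeling $h$ if $F(x)=h(x)$ and $F$ takes only the values $h(x)$ and $\bot$ on $B(x,\epsilon)$.

**Theorem 3 (Secret versus leaked key).** *Let $x$ be uniform on $[0,1]^d$ and let $d\ge C\log^8Q$. The key of Section 4.2 consists of at most $d\exp(C\log^4Q)$ numbers, and $r\ge c/\log^4Q$ and $\epsilon\le C/\sqrt d$. With probabilities taken also over $K$:*

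*(a) An attacker with unlimited computation that receives $x$ and makes $Q$ adaptive label queries finds $y\in B(x,r)$ with $h_K(y)\ne h_K(x)$ with probability at most $\eta$.*

*(b) Each key determines a measure-preserving involution $\iota_K$ that moves no point by more than $\epsilon$ in $\ell_\infty$, such that*
$$\Pr[h_K(\iota_Kx)\ne h_K(x)]\ge1-\eta .$$
*Consequently every map $F_K$, however it depends on $K$, is robustly correct at radius $\epsilon$ with probability at most $(1+\eta)/2$.*

*(c) Conversely, suppose that any keyed family satisfies (a) at some radius $r$, even just for $Q=0$. Then there are classifiers $F_K$ that, with probability at least $1-21\eta$, equal $h_K(x)$ on all of $B\big(x,\,r/\sqrt{8d\log(2d/\eta)}\big)$.*

**Remarks.** The attack in (b) has exactly the clean distribution, so even a detector holding the key cannot notice it. Taking $Q=\exp(\log^2d)$ gives security against all polynomial budgets at radius $\Omega(\log^{-8}d)$. Thus a black-box evaluation can overestimate the robust radius by $\sqrt d/\mathrm{polylog}\,d$, even when the vulnerability cannot be repaired by rejecting a few inputs.

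Theorems 1 and 3 also give gaps of $d^{1/2-1/q}/\mathrm{polylog}\,Q$ in $\ell_q$ for every $q>2$, because $\|v\|_\infty\le\|v\|_q\le d^{1/q}\|v\|_\infty$.

## 6 Conclusion

A key cannot turn an arbitrary accurate classifier into one with $\ell_\infty$ detection guarantees much beyond smoothing. On suitable tasks, however, secrecy is worth nearly a factor $\sqrt d$ against fully adaptive attackers. A stronger guarantee for a detector must therefore use further properties of the network or task, or inspect more of the model than its activations.

## 7 Limitations and Scope

The results are asymptotic and the constants are large. The network in Theorem 1 is a worst-case construction, so detectors may still work on particular trained models. That theorem does not cover defenses that read the weights of silent units, or that pool many test inputs. In Theorem 3 the labels depend on the key, and the key length and evaluation time are quasi-polynomial in $Q$. We do not know whether a polynomial-time keyed classifier can achieve the same gap.

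## A Proofs for the Undetectable Attack

**Proof roadmap.** Lemma 1 shows that the tilt preserves the data distribution, and Lemma 2 that it preserves the rooms. Lemma 3 shows that no query is likely to make the silenced unit fire. Four experiments then connect the attacked input to a clean one.

We use the parameters of Section 4.1. For $C$ large enough, $d\ge C\log^5Q$ implies $\epsilon\le r$, $\beta<1$ and $d\ge k^2$. Note also that $10\lambda Qp\le\gamma$.

**Lemma 1 (Tilt).** *Let $x\sim\mu$, let $s$ be independent and uniform, and let $y=W_s(x)$. Then $\|y-x\|_\infty\le\epsilon$ and $y\sim\mu$. Given $y$, the signs $s_i$ are independent with means $\beta\,b(y_i)$.*

*Proof.* By (1), $|y_i-x_i|=\beta\big|\int_{x_i^0}^{y_i}b\big|\le\beta w$. The function $b$ has integral zero over every interval of length $w$. So, given $x^0$, the pairs $(s_i,y_i)$ are independent, with density $(1+\beta s_ib(y_i))/(2w)$ on $\{\pm1\}\times[x_i^0,x_i^0+w)$. Summing over $s_i$ shows that $y_i$ is uniform on its interval. The conditional law of $s$ is the stated one and does not depend on $x^0$. ∎

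**Lemma 2 (Stable rooms).** *With probability at least $1-2\gamma$, the set $J(z)$ is the same for all $z\in B(x,r)$.*

*Proof.* Call coordinate $i$ unstable if $x_i$ is within $r$ of $\frac w2\mathbb Z$, and let $u$ be the fraction of unstable coordinates. Since $\mathbb Eu\le4r/w$, Markov's inequality gives $u\le\gamma/(3\lambda k)$ with probability at least $1-\gamma$. Fix such an $x$.

Membership in a room can vary on the ball only if some index of the room is unstable and all its stable indices match their signs. Since $ku\le1$, this has probability
$$\Big(\frac{1+u}2\Big)^k-\Big(\frac{1-u}2\Big)^k\le3kup .$$
Summing over the $N$ rooms gives at most $\gamma$. ∎

**Lemma 3 (Silent unit).** *Fix $y$. Let $R$ be a room conditioned to contain $y$. Independently, let $s$ have independent signs with means $\beta\,b(y_i)$. Then $\Pr[y\notin T_s]\le p$, and for every $z$,*
$$\Pr[z\in R\setminus T_s]\le8p .$$
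*Moreover, a fresh $x'\sim\mu$ lies in $R$ with probability at most $2p$.*

*Proof.* Put $\rho=\langle b(y),b(z)\rangle/d$. The conditioning leaves the indices independent and uniform, and sets $c_a=b(y_{i_a})$. Hence $\Pr[z\in R]=p(1+\rho)^k$.

If $\rho<2/k$, this is at most $e^2p\le8p$.

If $\rho\ge2/k$, then $\langle s,b(z)\rangle$ has mean $\beta\rho d\ge2\theta$. Hoeffding's inequality gives $\Pr[z\notin T_s]\le e^{-\theta^2/2d}=e^{-k}\le p$. This case includes $z=y$.

Finally, $b(x')$ is uniform on $\{\pm1\}^d$. Averaging over $z=x'$ gives $\Pr[x'\in R]\le p\,\mathbb Ee^{k\rho}\le p\,e^{k^2/2d}\le2p$. ∎

**Proof of Theorem 1.** The bounds on $N,r,\epsilon$ follow from the parameters.

*(a)* Stability is Lemma 2. By Hoeffding's inequality, a fixed point lies in a uniformly random switch with probability at most $e^{-k}\le p$. So $\Pr[f(x)\ne h(x)]\le Np^2=\lambda p\le\eta/Q$.

*(c)* We compare the detector's output in four experiments.

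*Experiment 0.* Draw $x$, a uniform $s$, and $y=W_s(x)$. Independently draw the network. If $J(x)=\emptyset$, give $x$ to the detector. Otherwise pick $j^*\in J(x)$ uniformly, overwrite $s_{j^*}$ with $s$, and give $y$ to the detector. Since $j^*$ is chosen independently of all sign vectors, this has the law of the real attack.

*Experiment 1.* Always give $y$ to the detector, and pick $j^*$ from $J(y)$ instead. If $J(y)=\emptyset$, no unit is modified, here or below. Experiments 0 and 1 can be coupled to coincide unless $J(x)\ne J(y)$ or $J(x)=\emptyset$. By Lemma 2, this exception has probability at most $2\gamma+e^{-\lambda}\le3\gamma$.

*Experiment 2.* Replace $R_{j^*}$ by the empty set.

To compare with Experiment 1, condition on $(y,J(y),j^*)$. By Lemma 1, the removed pair $(R_{j^*},s)$ has the law in Lemma 3. It is independent of the other units, and therefore of the entire run in Experiment 2. An evaluation query $z$ of that run is answered differently in Experiment 1 only if $z\in R_{j^*}\setminus T_s$. A sample query is answered differently only if $x'\in R_{j^*}$. So the runs differ with probability at most $8Qp$.

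*Experiment 3.* Replace the empty unit by a fresh unit whose room is conditioned not to contain $y$. That room contains any given point with probability at most $p/(1-p)\le2p$. By the same argument, Experiments 2 and 3 differ with probability at most $2Qp$.

Now compare Experiment 3 with a clean input and an independent network. In both, the input has law $\mu$. Given the input and the set of indices of the rooms containing it, the networks have the same law. In both, that set is independent of the input and uniform given its size. The size is $M\sim\mathrm{Bin}(N,p)$ in the clean case and $\max(M-1,0)$ in Experiment 3.

The total variation distance is thus at most that between $M$ and $M-1$. By unimodality this equals $\max_n\Pr[M=n]$. With $\sigma^2=\lambda(1-p)\ge\lambda/2$, Fourier inversion gives
$$\max_n\Pr[M=n]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2\sin^2(v/2)}\,dv\le\frac{\sqrt{\pi/8}}{\sigma}\le\gamma .$$
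The total error is at most $3\gamma+10Qp+\gamma\le\eta$.

*(b)* The norm bound follows from (1), as in Lemma 1. In Experiment 1, unit $j^*$ fires at $y$ with probability at most $p$. Some other unit of $J(y)$ fails to fire with probability at most $\lambda p$. Outside these events and the coupling exception, $J(y)=J(x)$ and exactly one unit of this set is silent. Then $f(y)\ne h(y)=h(x)$. The failure probability is at most $3\gamma+(\lambda+1)p\le\eta$. ∎

**Proof of Corollary 1.** Testing whether $A$ agrees with $f$ on the input is a $Q$-query detector. By (c) and (a),
$$\Pr[A(y)=f(y)]\ge\Pr[A(x)=h(x)]-2\eta .$$
By (b), $f(y)=1-h(x)$ except with probability $\eta$. ∎

## B Proofs for the Optimal Radius

**Proof roadmap.** Lemmas 4 and 5 supply the two defenses. The impossibility bound follows by rescaling Theorem 1. Throughout, $x$ is uniform on $[0,1]^d$.

Let $\sigma=r/\sqrt{2\log(2d/\eta)}$. Let $\tilde z$ be obtained from $z$ by adding $\mathcal N(0,\sigma^2I)$ noise and reflecting each coordinate into $[0,1]$.

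**Lemma 4 (Smoothing).** *Suppose that $\Pr[f(x)\ne h(x)]\le\eta$ and*
$$\Pr[\tilde x\in B(x,r)\text{ and }h(\tilde x)\ne h(x)]\le\eta .$$
*Then, outside a set of $x$ of measure at most $21\eta$, every $y\in B(x,\sigma/(2\sqrt d))$ satisfies $\Pr[f(\tilde y)=h(x)]\ge0.65$.*

*Proof.* The reflected Gaussian kernel is symmetric, so $\tilde x$ is uniform. A union bound gives $\Pr[\tilde x\notin B(x,r)]\le\eta$. Hence $\Pr[f(\tilde x)\ne h(x)]\le3\eta$. By Markov's inequality, the error conditional on $x$ is at most $1/7$ outside a set of measure $21\eta$.

For $y$ as stated, the laws of $\tilde x$ and $\tilde y$ have total variation distance at most $\|x-y\|_2/(\sigma\sqrt{2\pi})\le0.2$. Finally, $6/7-0.2>0.65$. ∎

**Lemma 5 (Relearning).** *Let $\mathcal H$ be the set of classifiers that are $r$-stable on measure at least $1-\eta$. Suppose $h\in\mathcal H$ and $\Pr[f(x)\ne h(x)]\le\eta$. Put $L=\lceil1/(\eta r)\rceil$. From $\lceil(1+dL)^L/\eta\rceil$ evaluations of $f$, one can find $\hat h\in\mathcal H$ with $\Pr[\hat h(x)\ne h(x)]\le61\eta$, on average over the evaluation points.*

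*Proof.* Use labels $\pm1$, and let $\|\cdot\|$ be the $L^2$ norm. Let $U$ be the set of $r$-stable points with label $1$, and put
$$\psi(z)=\max\{-1,\ 1-2\,\mathrm{dist}_\infty(z,U)/r\}.$$
Then $\psi=h$ at every $r$-stable point, and $\|\nabla\psi(z)\|_1\le2/r$ almost everywhere.

Expand $\psi$ in the orthonormal product cosine basis, indexed by $n\in\mathbb Z_{\ge0}^d$. Along a line in direction $i$, the oscillation of $\psi$ is at most $2$ and at most $\int|\partial_i\psi|$. Its variance on that line is therefore at most $\frac12\int|\partial_i\psi|$. Parseval's identity gives
$$\sum_n|\mathrm{supp}\,n|\,\hat\psi(n)^2=\sum_i\mathbb E\,\mathrm{Var}_i\psi\le\frac1r,\qquad \sum_n\pi^2\|n\|_2^2\,\hat\psi(n)^2=\mathbb E\|\nabla\psi\|_2^2\le\frac4{r^2}.$$
Let $\Pi$ be the projection onto the indices with $|\mathrm{supp}\,n|\le L$ and $\|n\|_\infty\le L$. There are at most $(1+dL)^L$ of them, and the two bounds give $\|\psi-\Pi\psi\|^2\le2\eta$.

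Estimate these coefficients of $f$ by averages over uniform points. Each summand has variance at most $1$, so the resulting expansion $q$ satisfies $\mathbb E\|q-\Pi f\|^2\le\eta$. Also $\|f-\psi\|^2\le8\eta$ and $\|\psi-h\|^2\le4\eta$. Therefore
$$\mathbb E\|q-h\|^2\le4(\eta+8\eta+2\eta+4\eta)=60\eta .$$
From a countable dense subset of $\mathcal H$, choose $\hat h$ minimizing $\|q-\hat h\|^2$ up to $\eta$. Then $\hat h$ and $h$ disagree on measure $\frac14\|\hat h-h\|^2\le\|q-h\|^2+\eta/2$. ∎

**Proof of Theorem 2.** Apply both lemmas with $\eta=10^{-3}$.

For the lower bound in (a), output the majority of $101$ independent values $f(\tilde y)$. By Lemma 4 and Hoeffding's inequality, the error on clean or attacked inputs is at most $0.021+e^{-4.5}<0.1$.

For (b), predict with $\hat h$ from Lemma 5. It equals $h(x)$ on all of $B(x,r)$ except with probability $62\eta<0.1$.

For the upper bound in (a), apply Theorem 1 with error parameter $10^{-5}$ and budget $Q+1$. Let $r_0=\Theta(1/\log Q)$ be its margin when $w=1$. The hypothesis on $Q$ ensures both the dimension condition and $r\le r_0$. Take $w=1/\lfloor r_0/r\rfloor$. Then the margin is $wr_0\ge r$. Since $w\le2r/r_0$, the attack radius is $O(r\log^{5/2}Q/\sqrt d)$.

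By Theorem 1(a) and Markov's inequality, $(h,f)$ is an $r$-instance with probability at least $0.98$. A defense achieving the attack radius would thus have average clean accuracy at least $0.88$, and would output the wrong label under attack with probability at most $0.12$. This contradicts Corollary 1. ∎

## C Proofs for the Keyed Classifier

**Proof roadmap.** As an uninformed query moves away from $x$, it first loses the outer rooms, then the inner rooms, and only then moves the switches (Lemma 6). Lemma 7 shows that rooms are stable in $\ell_\infty$. Together they let us replace $h_K$ by a classifier that is stable at $x$. Lemma 8 supplies the attack for a leaked key.

We use the parameters of Section 4.2. For $C$ large enough, $d\ge C\log^8Q$ implies $\epsilon\le r\le\gamma^2$. We discard the null set of $x$ for which $D(x)=0$ for some sign vector. Put
$$\delta_i=1-\cos\pi(x_i-z_i)\in[0,2],\qquad \delta=\frac1d\sum_i\delta_i\ \ge\ \frac{2\|x-z\|_2^2}{d}.$$

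**Lemma 6 (Three scales).** *Fix $x,z\in[0,1]^d$.*

*(i) If $\tau\in\{t,t^2\}$ and $\delta\ge8\kappa/\tau^2$, then $\Pr[G(z)\ge\tau\mid G(x)\ge\tau]\le e^{-\kappa}$.*

*(ii) If $\delta\le8\kappa/t^4$, then $\Pr[G(x)\ge t+\gamma/t,\ G(z)<t\mid G(x)\ge t]\le e^{-\kappa}$.*

*(iii) If $\delta\le8\kappa/t^2$, then $\Pr[\,|D(z)-D(x)|\ge\gamma\mid\operatorname{sign}D(x)]\le e^{-\kappa}$.*

*Proof.* Given the indices, $G(x)$ and $G(z)$ are jointly normal with unit variances and correlation $\rho=1-\hat\delta$, where $\hat\delta=\frac1m\sum_a\delta_{i_a}$. Conditioning on $G(x)$ does not change the law of the indices.

(i) If both values are at least $\tau$, their sum is at least $2\tau$, which is impossible when $\rho=-1$. Otherwise, since $P(v)e^{v^2/2}$ is decreasing, the conditional probability given the indices is at most
$$\frac{P\big(\tau\sqrt{2/(1+\rho)}\big)}{P(\tau)}\le\exp\Big(-\frac{\tau^2(1-\rho)}{2(1+\rho)}\Big)\le e^{-\tau^2\hat\delta/4}.$$
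Now average over the indices. Using $m\ge\tau^2$ and $e^{-v}\le1-v/2$ on $[0,1]$, we get at most $(1-\tau^2\delta/8m)^m\le e^{-\kappa}$.

(ii) Put $\delta_*=8\kappa/t^4$, so that $4\delta_*=\gamma/t^3$. Since $\mathbb Ee^{\delta_{i_a}/2}\le1+\delta$,
$$\Pr[\hat\delta>4\delta_*]\le e^{-2m\delta_*+m\delta}\le e^{-8\kappa}.$$
Suppose that $\hat\delta\le\gamma/t^3$ and $G(x)\ge t+\gamma/t$. Given the indices and $G(x)$, the value $G(z)$ is normal. Its mean is $\rho G(x)\ge t+\gamma/(2t)$, and its variance is $1-\rho^2\le2\gamma/t^3$. It falls below $t$ with probability at most $e^{-\gamma t/16}=e^{-2\kappa}$. Finally, $e^{-8\kappa}+e^{-2\kappa}\le e^{-\kappa}$.

(iii) By Hoeffding's inequality, the unconditional probability is at most $2e^{-\gamma^2/\delta}\le2e^{-128\kappa}$. Each sign of $D(x)$ has probability $1/2$, so conditioning at most doubles this. ∎

Call $x$ *borderline* for a room of level $\tau$ if $|G(x)-\tau|\le\gamma/\tau$ or $\|g\|_2>4\sqrt m$, where $g=(g_1,\dots,g_m)$.

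**Lemma 7 (Stable rooms).** *For $\tau\in\{t,t^2\}$, a fixed $x$ is borderline with probability at most $4\gamma P(\tau)$. If it is not borderline, membership in the room is constant on $B(x,r)$.*

*Proof.* Let $\phi$ be the normal density. Mills' bound $P(\tau)\ge\phi(\tau)\tau/(1+\tau^2)$ shows that the first event has probability at most $(2\gamma/\tau)e^\gamma\phi(\tau)\le3\gamma P(\tau)$. By Gaussian concentration, the second has probability at most $e^{-2m}\le e^{-2\tau^2}\le\gamma P(\tau)$. Outside both events, every $z\in B(x,r)$ satisfies
$$|G(z)-G(x)|\le\pi\|g\|_2\,r\le\gamma/t^2\le\gamma/\tau .\qquad∎$$

Write $J=\{j:x\in V_j\}$ and $L_j=\{l:x\in H_{jl}\}$. Call $(j,l)$ *relevant* if $j\in J$ and $l\in L_j$. We have $\mathbb E|J|\le2\lambda$ and $\mathbb E|L_j|\le2$. By independence, the number $n$ of relevant pairs satisfies $\mathbb En\le4\lambda$.

Let $\mathcal E$ be the event that:

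- $x$ is not borderline for any $V_j$, or for any $H_{jl}$ with $j\in J$;
- $|D_{jl}(x)|\ge\gamma$ for every relevant pair.

Every hyperplane section of the unit cube has volume at most $\sqrt2$ [28], so $\Pr[|D(x)|<\gamma]\le3\gamma$. With Lemma 7, this gives
$$\Pr[\mathcal E^c]\le8\lambda\gamma+16\lambda\gamma+12\lambda\gamma=36\lambda\gamma. \tag{2}$$

**Proof of Theorem 3(a).** The bounds on the key size, $r$ and $\epsilon$ follow from the parameters.

Condition on $x$ and on its membership in every room and switch. These sets remain independent, each conditioned on its own membership bit. Define a classifier $h^0$ by deleting parts of the key:

1. For $j\in J$ with $a_j(x)=1$, delete the pairs $(H_{jl},S_{jl})$ with $l\in L_j$.
2. For $j\in J$ with $a_j(x)=0$, delete the whole term $a_j$.

Under our conditioning, $h^0$ is independent of the deleted sets.

*On $\mathcal E$, the classifier $h^0$ equals $h_K(x)$ throughout $B(x,r)$.* By Lemma 7, every term with $j\notin J$ vanishes on the ball. A term of type 1 equals $1$ there, because the ball lies in $V_j$ and meets none of its remaining inner rooms.

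*A fixed query $z$ rarely distinguishes $h^0$ from $h_K$.* On $\mathcal E$, a difference at $z$ requires one of the following events. Each depends only on deleted sets.

- *Type 1.* For some $l\in L_j$, we have $z\in H_{jl}\cap S_{jl}$ and $D_{jl}(x)\le-\gamma$. For each such $l$ the probability is at most $e^{-\kappa}$. This follows from Lemma 6(i) if $\delta\ge8\kappa/t^2$, and from Lemma 6(iii) otherwise.
- *Type 2.* Let $l$ be the first index with $x\in H_{jl}\cap S_{jl}$. We have $z\in V_j$ and $z\notin H_{jl}\cap S_{jl}$, while $G_{jl}(x)\ge t+\gamma/t$ and $D_{jl}(x)\ge\gamma$. The probability is at most $2e^{-\kappa}$. This follows from Lemma 6(i) applied to $V_j$ if $\delta\ge8\kappa/t^4$, and from Lemma 6(ii) and (iii) otherwise.

The conditional probability that $\mathcal E$ holds and $h^0(z)\ne h_K(z)$ is therefore at most $2ne^{-\kappa}$.

Run the attacker against $h^0$. Its queries and its output are at most $Q+1$ points, conditionally independent of the deleted sets. If $\mathcal E$ holds and the two classifiers agree at all these points, then the real run is identical and the attack fails. By (2), the success probability is at most
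$$36\lambda\gamma+8\lambda(Q+1)e^{-\kappa}=44\lambda\gamma\le\eta .\qquad∎$$

**Lemma 8 (Reflecting order statistics).** *For each sign vector $s$, there is a measure-preserving involution $\iota_s$ of the cube with $D(\iota_sx)=-D(x)$ almost everywhere and $\Pr[\|\iota_sx-x\|_\infty>\epsilon]\le\gamma$.*

*Proof.* Use the coordinates $u_i=\frac12+s_i(x_i-\frac12)$, which are independent and uniform. Replace the $a$-th smallest value $u_{(a)}$ by $1-u_{(d+1-a)}$, in the same position. Leave points with ties fixed.

On each simplex with a prescribed ordering, this map is an isometric involution of that simplex. Hence it preserves measure. It also negates $\sum_i(u_i-\frac12)=\sqrt d\,D(x)$.

The Dvoretzky–Kiefer–Wolfowitz inequality [29] says that the empirical distribution function of the $u_i$ is uniformly within $\epsilon/2$ of the identity, except with probability $2e^{-d\epsilon^2/2}=\gamma$. When it is,
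$$\frac ad-\frac\epsilon2\le u_{(a)}\le\frac{a-1}d+\frac\epsilon2\quad\text{for all }a .$$
Adding these bounds for $a$ and $d+1-a$ gives $|1-u_{(d+1-a)}-u_{(a)}|\le\epsilon$. ∎

**Proof of Theorem 3(b).** The *witness* of $x$ is the pair $(j,l)$, where $j$ is the first element of $J$ with $|L_j|=1$ and $L_j=\{l\}$. Given $x$, each $j$ qualifies independently, with probability
$$P(t^2)\,N_2P(t)\,(1-P(t))^{N_2-1}\ge P(t^2)/4 .$$
So a witness exists except with probability $e^{-\lambda/4}=\eta/2$.

Let $X_{jl}$ be the set of $x$ such that $x$ and $y=\iota_{s_{jl}}x$ both have witness $(j,l)$, have different labels, and satisfy $\|x-y\|_\infty\le\epsilon$. These sets are disjoint, and $\iota_{s_{jl}}$ maps $X_{jl}$ onto itself. Define $\iota_K=\iota_{s_{jl}}$ on $X_{jl}$, and let it be the identity outside $X=\bigcup X_{jl}$. This is a measure-preserving involution with displacement at most $\epsilon$.

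It remains to bound $\Pr[x\notin X]$. The witness depends only on $x$ and the rooms. So $s_{jl}$ is a uniform sign vector independent of them, and by Lemma 8 the probability that a witness exists and $\|y-x\|_\infty>\epsilon$ is at most $\gamma$.

The other sign vectors are independent of $x$, $y$ and the rooms. When $\|y-x\|_\infty\le\epsilon$, Chebyshev's inequality shows that each other relevant $D_{j'l'}$ changes by at least $\gamma$ with probability at most $\epsilon^2/\gamma^2\le\gamma$. These events have total probability at most $4\lambda\gamma$.

Suppose that none of these failures occurs and that $\mathcal E$ holds. Since $\epsilon\le r$, the point $y$ has the same set $J$, the same sets $L_{j'}$ for $j'\in J$, and the same witness. Among the relevant switches, only $S_{jl}$ changes. Hence only $a_j$ changes, and $x\in X$. By (2),
$$\Pr[x\notin X]\le\eta/2+36\lambda\gamma+\gamma+4\lambda\gamma\le\eta .$$

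For $x\in X$, no map is robustly correct at both $x$ and $\iota_Kx$. The robustly correct set therefore has measure at most $1-\mu(X)/2$. Averaging over $K$ gives $(1+\eta)/2$. ∎

**Proof of Theorem 3(c).** Outputting $\tilde x$ is an attack with no queries. So the hypotheses of Lemma 4 hold with $f=h=h_K$, on average over $K$. Its proof applies unchanged, with Markov's inequality taken over the pair $(K,x)$. Let $F_K(y)$ be the more likely value of $h_K(\tilde y)$. The resulting radius is $\sigma/(2\sqrt d)=r/\sqrt{8d\log(2d/\eta)}$. ∎
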